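# A Sharp Memory Threshold for a Nonmonotone Trust Region Algorithm Based on Averaged Penalty Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region algorithm of Yu and Yu for equality constrained optimization tests each trial point against an average of past penalty function values. After the penalty parameter is increased, these values are out of date. We determine how fast the average must forget them. Let $\eta<1$ be the largest admissible averaging weight and $\gamma_1$ the smallest admissible contraction factor of the radius. Assume bounded iterates, trial points and model Hessians, and a constraint Jacobian of full rank. Then all runs drive the stationarity residual to zero if and only if either $\eta=0$, or $\eta<\gamma_1$ and the penalty update enforces a minimum increment. In particular, the original algorithm can stall on a convex quadratic program. For $0<\eta<\gamma_1$ and a radius that expands after successful boundary steps, $N$ penalty increases add at most a multiple of $\kappa^N$ to the iteration bound, where $\kappa=\ln\eta/\ln(\eta/\gamma_1)$. This base is sharp. Resetting the average removes both the threshold and the exponential term.

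## 1. Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\le n$, are of class $C^2$.

Nonmonotone methods compare a trial point with a reference value built from earlier iterations. Grippo, Lampariello and Lucidi [1] used a maximum of recent values, and Zhang and Hager [2] used a weighted average. Mo, Liu and Yan [3] brought the average into trust region methods. Grapiglia and Sachs [4] obtained complexity bounds for nonmonotone line searches. In these works the merit function is fixed, and the reference value is never below the current value.

Yu and Yu [5] applied the average to Fletcher's penalty function [6] with an adaptive penalty parameter. Write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$, and let

$$\begin{gathered}Z=I-A(A^TA)^{-1}A^T,\qquad \lambda=-(A^TA)^{-1}A^Tg,\\ \psi(x,\sigma)=f(x)+\lambda(x)^Tc(x)+\sigma\|c(x)\|^2 .\end{gathered}\tag{2}$$

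From now on a subscript $k$ denotes evaluation at $x_k$, and $\psi_k=\psi(x_k,\sigma_k)$. The reference value of [5] is given by $F_0=\psi_0$, $Q_0=1$ and

$$Q_k=\eta_{k-1}Q_{k-1}+1,\qquad F_k=\frac{\eta_{k-1}Q_{k-1}F_{k-1}+\psi_k}{Q_k},\tag{3}$$

where $0\le\eta_k\le\eta<1$.

This average mixes values computed with different penalty parameters. An increase of $\sigma_k$ can therefore leave $F_k$ below $\psi_k$, and the nonmonotone test is then *stricter* than the monotone one. The analysis in [5] passes over this possibility by taking $\sigma_k$ constant. However, (3) is also applied after rejected steps, so the average moves back towards the current value. We ask whether it does so in time.

The answer comes from comparing two rates. A rejection multiplies the gap $\psi_k-F_k$ by about $\eta$. It multiplies the radius, and hence the attainable reduction, by a factor that may be as small as $\gamma_1$. Under Assumptions (A1)–(A3) of [5], restated in Section 3, we prove the following.

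* If the penalty update enforces a minimum increment, then the stationarity residual tends to zero in every run exactly when $\eta<\gamma_1$. With the update of [5], this holds exactly when $\eta=0$ (Theorem 14).
* If $0<\eta<\gamma_1$ and successful boundary steps expand the radius, then $N$ penalty increases contribute a term of order at most $\kappa^N$ to the iteration bound, where
$$\kappa=\frac{\ln\eta}{\ln(\eta/\gamma_1)}>1.\tag{4}$$
This order is attained on convex quadratic programs in two variables with suitable model Hessians (Theorems 9 and 15).
* If $F_k$ is replaced by $\max\{F_k,\psi_k\}$, then every $\eta<1$ is safe and the term $\kappa^N$ disappears (Theorem 10).

Several tools are known. Fletcher's function was used in a monotone trust region method by Powell and Yuan [7]. Minimum increments appear in [7, 8]. Taking the larger of a current value and an average is a device used, for example, by Ulbrich and Ulbrich [9]. Goyens, Eftekhari and Boumal [10] proved an $O(\varepsilon^{-2})$ bound for a monotone method on Fletcher's function with a sufficiently large parameter. Leyffer [11] gave an example in which a radius collapses for a different reason, namely that it is tied to the infeasibility. To our knowledge, the threshold and the growth law (4) are new.

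Section 2 states the algorithm. Section 3 proves convergence and the iteration bounds. Section 4 gives test problems that establish sharpness, and Section 5 concludes.

## 2. Algorithm

A point is stationary for (1) when $\chi(x)=\|Z(x)g(x)\|+\|c(x)\|$ vanishes. The trial step is $d_k=v_k+h_k$. Its normal part is

$$v_k=\alpha_kn_k,\quad n_k=-A_k(A_k^TA_k)^{-1}c_k,\quad \alpha_k=\min\{1,\Delta_k/\|n_k\|\},\tag{5}$$

with $\alpha_k=1$ if $c_k=0$. Its tangential part $h_k$ is a solution of least norm of

$$\min\ q_k(h)=(g_k+\xi B_kv_k)^Th+\tfrac12h^TB_kh\quad\text{s.t.}\quad A_k^Th=0,\ \ \|h\|\le\Delta_k.\tag{6}$$

Here $\xi\in\{0,1\}$ is fixed. The subproblem printed in [5] has $\xi=0$, while Lemma 3 of [5] corresponds to $\xi=1$. We treat both. Put $r_k=\max\{\|v_k\|,\|h_k\|\}$, so that $r_k\le\Delta_k$ and $r_k\le\|d_k\|\le\sqrt2\,r_k$. Define

$$\begin{aligned}V_k&=\|c_k\|^2-\|c_k+A_k^Td_k\|^2=\alpha_k(2-\alpha_k)\|c_k\|^2,\\ G_k&=(Z_kg_k)^Td_k+\tfrac12d_k^TB_kd_k+(\lambda(x_k+d_k)-\lambda_k)^T(c_k+A_k^Td_k).\end{aligned}\tag{7}$$

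When $V_k>0$, put $s_k=2G_k/V_k$. When $V_k=0$, we have $G_k=q_k(h_k)\le0$. The actual and predicted reductions are

$$\mathrm{Ared}_k=\psi_k-\psi(x_k+d_k,\sigma_k),\qquad \mathrm{Pred}_k=\sigma_kV_k-G_k.\tag{8}$$

**Algorithm 1.**

*Step 0.* Choose $x_0$ and a symmetric $B_0$. Choose parameters $\Delta_0,\sigma_{-1}>0$, $\mu\in(0,1)$, $\eta\in[0,1)$, $\tau\ge1$, $\rho\ge0$ and $0<\gamma_1\le\gamma_2<1\le\gamma_0\le\gamma_3$. Set $k=0$.

*Step 1.* Stop if $\chi_k=0$.

*Step 2.* Compute $d_k$ from (5) and (6).

*Step 3.* Set

$$\sigma_k=\begin{cases}\sigma_{k-1},&2G_k\le\sigma_{k-1}V_k,\\ \tau s_k+\rho,&\text{otherwise.}\end{cases}\tag{9}$$

*Step 4.* Compute $F_k$ from (3).

*Step 5.* If $F_k-\psi(x_k+d_k,\sigma_k)\ge\mu\,\mathrm{Pred}_k$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise reject it and set $x_{k+1}=x_k$.

*Step 6.* Choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_1r_k,\gamma_2\Delta_k],&\text{after rejection,}\\ [\Delta_k,\gamma_3\Delta_k],&\text{after acceptance with }r_k<\Delta_k,\\ [\gamma_0\Delta_k,\gamma_3\Delta_k],&\text{after acceptance with }r_k=\Delta_k.\end{cases}\tag{10}$$

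*Step 7.* Choose a symmetric $B_{k+1}$, with $B_{k+1}=B_k$ after rejection. Choose $\eta_k\in[0,\eta]$, increase $k$ by one, and return to Step 1.

The method of [5] corresponds to $(\tau,\rho)=(1,0)$ and $\gamma_0=1$. We have fixed the sign of $\lambda$ so that $g+A\lambda=Zg$, and we read the symbol $\nabla\lambda_k$ of [5] as the change of the multiplier. Example 11 below depends on neither convention.

Every increase in (9) is at least $\tilde\rho=(\tau-1)\sigma_{-1}+\rho$. We say that the update has a *minimum increment* if $\tilde\rho>0$, that is, if $(\tau,\rho)\ne(1,0)$.

Let $\mathcal I$ be the set of accepted iterations. Define the *deficit* $D_k=\psi_k-F_k$ and the *jump* $J_k=(\sigma_k-\sigma_{k-1})\|c_k\|^2$. Put $\theta_k=1-1/Q_k$, so that $F_k=\theta_kF_{k-1}+(1-\theta_k)\psi_k$. Since $Q_k\le1/(1-\eta)$, we have $\theta_k\le\eta$. Also $D_0=0$ and

$$D_{k+1}=\begin{cases}\theta_{k+1}(D_k-\mathrm{Ared}_k+J_{k+1}),&k\in\mathcal I,\\ \theta_{k+1}(D_k+J_{k+1}),&k\notin\mathcal I.\end{cases}\tag{11}$$

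The test in Step 5 reads

$$k\in\mathcal I\iff D_k\le\mathrm{Ared}_k-\mu\,\mathrm{Pred}_k.\tag{12}$$

## 3. Global Convergence

We use the hypotheses of [5] throughout this section.

**Assumptions**

(A1) All points $x_k$ and $x_k+d_k$ lie in a compact set $\Omega$.

(A2) $\|B_k\|\le M$ for all $k$, where $M\ge1$.

(A3) $A(x)$ has full column rank on $\Omega$.

Let $L\ge2$ bound $M$, the diameter of $\Omega$, the norm of $(A^TA)^{-1}$ on $\Omega$, and the norms of $f$, $c$ and their first two derivatives on the convex hull of $\Omega$. The letter $K$ denotes a constant $\ge1$ that may change from one occurrence to the next. Each such constant is bounded by a polynomial in $L$ that depends only on the parameters in Step 0. In particular, $r_k\le K$, $\chi_k\le K$, and $\lambda$ is $K$-Lipschitz on $\Omega$.

Write

$$t_k=\|Z_kg_k\|,\quad e_k=\|c_k\|,\quad \varepsilon_k=\min_{i\le k}\chi_i,\quad \ell_k=\max\{e_k,\varepsilon_k\}\le\chi_k,$$

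and let $\nu=4-2\xi$. We drop the index $k$ when it is fixed. Since $e_k/K\le\|n_k\|\le Ke_k$,

$$\begin{aligned}\alpha=1&\ \Longrightarrow\ e\le Kr,\quad V=e^2;\\ \alpha<1&\ \Longrightarrow\ r=\Delta\le K\alpha e,\quad V\ge er/K.\end{aligned}\tag{13}$$

Lemmas 2–5 do not involve the reference value.

**Lemma 2.** *(a) $r_k\ge\min\{\Delta_k,\chi_k/K\}$.*

*(b) If $k\notin\mathcal I$, then $r_{k+1}\ge\gamma_1r_k$.*

*(c) If $k\in\mathcal I$, then $e_{k+1}\le\max\{e_k,Kr_k\}$.*

*Proof.* (a) If $r<\Delta$, then $\alpha=1$, so $e\le Kr$. Moreover $h$ is an interior solution of (6), so $Z(g+\xi Bv+Bh)=0$ and $t\le2Mr$.

(b) If $r_{k+1}=\Delta_{k+1}$, use (10). Otherwise $v_{k+1}=n_k=v_k$, and $h_{k+1}$ is an interior solution. It is then the least-norm global minimizer of $q_{k+1}=q_k$ on the null space of $A_k^T$. Hence $h_k=h_{k+1}$ and $r_k=r_{k+1}$.

(c) Taylor's formula gives $e_{k+1}\le(1-\alpha)e+Kr^2$. If $\alpha=1$, this is at most $Kr$. If $\alpha<1$, then (13) gives $e_{k+1}\le e-r/K+Kr^2$, which is at most $e$ when $r\le K^{-2}$. For larger $r$ the claim follows from the boundedness of $c$. □

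**Lemma 3.** *Let $\bar r_k=r_k$ if $\xi=0$, and $\bar r_k=\min\{r_k,e_k\}$ if $\xi=1$. Then*

$$G_k\le-K^{-1}t_k\min\{t_k,r_k\}+Ke_k\bar r_k.\tag{14}$$

*Furthermore, $\mathrm{Pred}_k\ge\sigma_kV_k/2$, and*

$$\mathrm{Pred}_k\ge\chi_kr_k/K\quad\text{if }r_k\le\chi_k,\tag{15}$$

$$\mathrm{Pred}_k\ge K^{-1}\varepsilon^{\nu-1}\min\{\varepsilon,r_k\}\quad\text{if }0<\varepsilon\le\min\{1,\chi_k\}.\tag{16}$$

*Proof.* We have

$$G=q(h)+(1-\xi)v^TBh+\tfrac12v^TBv+(1-\alpha)(\lambda(x+d)-\lambda(x))^Tc .$$

By $\|v\|\le\min\{r,Ke\}$ and (13), the last three terms are at most $Ke\bar r$. Let $\tilde t=\|Z(g+\xi Bv)\|$. Minimizing $q$ along the projected steepest descent direction gives the Cauchy estimate $q(h)\le-\frac12\tilde t\min\{\tilde t/M,\Delta\}$. If $\tilde t\ge t/2$, this proves (14). Otherwise $\xi=1$ and $t\le Ke$. Then $t\min\{t,r\}\le Ke\bar r$, and (14) follows from $q(h)\le0$.

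Rule (9) ensures $2G\le\sigma V$. With (13), this gives

$$\mathrm{Pred}\ge\sigma V/2\ge K^{-1}e\min\{e,r\}.\tag{17}$$

Put $u=\min\{1,\chi/r\}$ if $\xi=0$, and $u=1$ if $\xi=1$. In both cases $u\bar r\le\min\{\chi,r\}$. Take $b_0=1/(8K^2)$, with $K$ as in (14).

If $e\le b_0u\chi$, then $t\ge\chi/2$, and (14) gives $\mathrm{Pred}\ge-G\ge\chi\min\{\chi,r\}/(8K)$. If $e>b_0u\chi$, we use (17). In either case

$$\mathrm{Pred}\ge K^{-1}u^2\chi\min\{\chi,r\}.$$

This implies (15). It also implies (16), because $u\ge\varepsilon/K$. □

We call a penalty increase at iteration $k$ *short* if $\alpha_k<1$, and *full* if $\alpha_k=1$. The next lemma allows us to proceed without assuming that $\sigma_k$ is bounded.

**Lemma 4.** *(a) There is a constant $S\le K$ such that $\sigma_{k-1}<s_k\le S$ at every short increase.*

*(b) At every full increase, $\chi_k\le Kr_k$ and $J_k\le Ke_kr_k$.*

*(c) $\sigma_k\le K/\varepsilon_k^2$ for all $k$, and $\sum_kJ_k\le K$.*

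*Proof.* At an increase we have $G>0$. Thus (14) gives $G\le Ker$ and $t\min\{t,r\}\le Ker$. Part (a) follows from $V\ge er/K$.

At a full increase, $V=e^2$ and $e\le Kr$. Hence $\sigma_k\le Kr/e$ and $J_k\le Ker$. Either $t\le r$ and $t^2\le Ker$, or $t\le Ke$. In both cases $\chi\le Kr$ and $\chi^2\le Ke$. This proves (b), and also $\sigma_k\le K/\chi_k^2$ at full increases. Together with (a), it gives the first claim in (c).

Finally, $\sigma_ke_k\le K$ at increases of either type. Therefore

$$J_k\le K\frac{\sigma_k-\sigma_{k-1}}{\sigma_k^2}\le K\Big(\frac1{\sigma_{k-1}}-\frac1{\sigma_k}\Big),$$

and the sum telescopes. □

**Lemma 5.** *There is $b\in[1/K,1]$ such that $r_k\le b\ell_k$ implies*

$$\mathrm{Ared}_k-\mu\,\mathrm{Pred}_k\ge\chi_kr_k/K.$$

*Proof.* Write $c(x+d)=(1-\alpha)c+w$, where $\|w\|\le Kr^2$. By (7) and (8),

$$\begin{aligned}\mathrm{Pred}-\mathrm{Ared}={}&f(x+d)-f(x)-g^Td-\tfrac12d^TBd+\lambda(x+d)^Tw\\&+\sigma\big(2(1-\alpha)c^Tw+\|w\|^2\big).\end{aligned}$$

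The first line is at most $Kr^2$ in absolute value.

If $\alpha<1$, then (13) and (17) bound the absolute value of the second line by $K\sigma er^2\le Kr\,\mathrm{Pred}$. If $\alpha=1$ and $b$ is small, then $e\le Kb\ell<\ell$, so $\ell=\varepsilon_k$. In this case Lemma 4(c) bounds the second line by $Kr^4/\varepsilon_k^2\le Kr^2$.

Now $r\le b\chi\le Kb$, and $r^2\le b\chi r\le Kb\,\mathrm{Pred}$ by (15). Thus $|\mathrm{Pred}-\mathrm{Ared}|\le Kb\,\mathrm{Pred}$. Choose $b$ with $Kb\le(1-\mu)/2$ and apply (15). □

A *visit* is a maximal sequence of consecutive iterations in which every iteration before the last is rejected. The quantities $x_k$, $e_k$, $\chi_k$ and $\ell_k$ are constant during a visit.

**Lemma 6.** *If the visit containing $k$ begins at $k_0$, then*

$$D_k\le\sum_{i=k_0}^k\eta^{k-i}J_i.\tag{18}$$

*Moreover, $\sum_{k\in\mathcal I}\mathrm{Pred}_k\le K$.*

*Proof.* By (11) and (12), $D_{k_0}\le J_{k_0}$. Induction with (11) gives (18). By Lemma 4(c), it follows that $\sum_k\max\{D_k,0\}\le K$.

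Next, $F_{k+1}-F_k=(1-\theta_{k+1})(\psi_{k+1}-F_k)$. Hence

$$F_{k+1}-F_k\le\begin{cases}J_{k+1}-(1-\eta)\mu\,\mathrm{Pred}_k,&k\in\mathcal I,\\ J_{k+1}+\max\{D_k,0\},&k\notin\mathcal I.\end{cases}\tag{19}$$

(If the algorithm stops at $k+1$, put $\sigma_{k+1}=\sigma_k$ here.) We have $F_0=\psi(x_0,\sigma_{-1})+J_0\le K$. Also $F_k\ge-K$, since $F_k$ is an average of values $\psi_i\ge-K$. Summing (19) completes the proof. □

The following lemma is the central estimate. It shows that a short increase can at worst raise the relative step length to the power $\kappa$, up to a constant factor.

**Lemma 7.** *Let $0<\eta<\gamma_1$, and let $j_k$ be the number of short increases before iteration $k$. There is $\beta\in[1/K,1)$ such that*

$$r_k\ge\delta_{j_k}\ell_k,\qquad\text{where }\delta_j=\beta^{1+\kappa+\dots+\kappa^j}.\tag{20}$$

*If $k\notin\mathcal I$ and its visit contains no short increase up to and including $k$, then $r_{k+1}\ge\beta\ell_{k+1}$.*

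*Proof.* Take $\beta$ so small that $\beta\chi_0\le\Delta_0$ and that Lemma 2 holds with $1/\beta$ in place of $K$. One more restriction, independent of $k$, is imposed below. Then (20) holds for $k=0$. Assume that it holds up to $k$.

*Case 1 ($k\in\mathcal I$).* Lemma 2(c) gives $\ell_{k+1}\le\max\{\ell_k,r_k/\beta\}\le r_k/\delta_{j_k}$. By Lemma 2(a),

$$r_{k+1}\ge\min\{r_k,\beta\ell_{k+1}\}\ge\delta_{j_k}\ell_{k+1}\ge\delta_{j_{k+1}}\ell_{k+1}.$$

*Case 2 ($k\notin\mathcal I$).* Let the visit begin at $k_0$. If there is a short increase in $[k_0,k]$, put $\delta=\delta_{j_{k+1}-1}$. Otherwise put $\delta=1$. Let $p=\ln\eta/\ln\gamma_1>1$, so that $\kappa=p/(p-1)$. By Lemma 2(b),

$$\eta^{k-i}=(\gamma_1^{k-i})^p\le(r_k/r_i)^p,\qquad k_0\le i\le k.\tag{21}$$

We bound the two types of jumps in (18) separately.

At a short increase $i\in[k_0,k]$, the induction hypothesis gives $r_i\ge\delta\ell$. By Lemma 4(a), these jumps sum to at most $(\tau S+\rho)e^2\le K\chi\ell$. By (21), they contribute at most $K\chi r_k(r_k/\ell)^{p-1}\delta^{-p}$.

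If there are full increases in $[k_0,k]$, let $l$ be the last one. Then $r_l\ge\ell/K$. By Lemmas 4(b) and 2(b) and by (21), the full increases contribute at most

$$Ke\sum_{i=k_0}^{l}\eta^{k-i}r_i\le Ke\,\eta^{k-l}r_l\sum_{i\ge0}(\eta/\gamma_1)^i\le K\chi r_k(r_k/\ell)^{p-1}.$$

Altogether,

$$D_k\le K\chi r_k(r_k/\ell)^{p-1}\delta^{-p}.$$

Since $k$ is rejected, (12) and Lemma 5 show that $r_k>b\ell$ or $D_k>\chi r_k/K$. Either alternative gives $r_k\ge\delta^\kappa\ell/K$. Requiring $\beta\le\gamma_1/K$, we obtain $r_{k+1}\ge\beta\delta^\kappa\ell$. Since $\beta\delta_{j-1}^\kappa=\delta_j$, both claims follow. □

**Theorem 8.** *Assume (A1)–(A3), $\eta<\gamma_1$ and $(\tau,\rho)\ne(1,0)$. Then Algorithm 1 either stops at a stationary point or satisfies*

$$\lim_{k\to\infty}\big(\|Z_kg_k\|+\|c_k\|\big)=0.$$

*Proof.* Since $\eta$ is only an upper bound on the weights, we may assume $\eta>0$. By Lemma 4(a) there are at most $1+S/\tilde\rho$ short increases. Lemma 7 therefore gives $r_k\ge\delta\varepsilon_k$ for a fixed $\delta>0$.

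Suppose that $\chi_k\ge\varepsilon$ for all $k$, where $\varepsilon\in(0,1]$. By (16) and Lemma 6, $\mathcal I$ is finite. Then $\Delta_k\to0$, which contradicts $r_k\ge\delta\varepsilon$. Hence $\inf_k\chi_k=0$, and so $\liminf\chi_k=0$ in an infinite run.

The passage to the full limit is standard (cf. [12, Section 6.4]). Suppose that $\chi_k\ge2\varepsilon$ infinitely often, where $\varepsilon\in(0,1]$. By (16), $\mathrm{Pred}_k\ge\varepsilon^\nu r_k/K$ whenever $\chi_k\ge\varepsilon$. Lemma 6 then gives

$$\sum_{k:\ \chi_k\ge\varepsilon}\|x_{k+1}-x_k\|<\infty.$$

Thus the distance from an iterate with $\chi_k\ge2\varepsilon$ to the next iterate with residual below $\varepsilon$ tends to zero. This contradicts the uniform continuity of $\chi$ on $\Omega$. □

**Theorem 9.** *Let $0<\eta<\gamma_1$, $\gamma_0>1$ and $\varepsilon\in(0,1]$. Suppose that (A1)–(A3) and $\chi_k>\varepsilon$ hold for $k<T$. Let $N$ be the number of short increases in these iterations. Then*

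$$T\le K\big(\varepsilon^{-\nu}+\kappa^N\big),\tag{22}$$

*where $\nu=2$ if $\xi=1$ and $\nu=4$ if $\xi=0$.*

*Proof.* We count the iterations $k\le T-2$. For these, the preceding proofs use only iterations before $T$. Call $k$ *small* if $r_k<\beta\varepsilon$. By (16) and Lemma 6, at most $K\varepsilon^{-\nu}$ accepted iterations are not small.

At a small iteration, $r_k=\Delta_k$ by Lemma 2(a), so acceptance multiplies the radius by at least $\gamma_0$. Consider a maximal block of consecutive small accepted iterations, beginning at $k$. Since $\Delta_k\ge\delta_{j_k}\varepsilon$, its length is at most

$$1+\frac{\ln(\beta/\delta_{j_k})}{\ln\gamma_0}\le K\kappa^{j_k}.$$

We have $k\ne0$, because $r_0\ge\beta\chi_0$. If $k-1$ were accepted, it would not be small, and Lemma 2(a) would give $r_k\ge\beta\varepsilon$. Hence $k-1$ is rejected. By the last claim of Lemma 7, the visit ending at $k$ contains a short increase before $k$.

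Different blocks therefore have different values $j_k\le N$. Their total length is at most $K\sum_{j\le N}\kappa^j\le K\kappa^N$. So the number $T_a$ of accepted iterations is bounded by the right side of (22).

The number $T_r$ of rejections satisfies $\delta_N\varepsilon\le\Delta_{T-1}\le\Delta_0\gamma_3^{T_a}\gamma_2^{T_r}$. Taking logarithms gives the same bound for $T_r$. □

**Theorem 10.** *Assume (A1)–(A3), and overwrite $F_k$ by $\max\{F_k,\psi_k\}$ at the end of Step 4. Then the conclusion of Theorem 8 holds for all parameters allowed in Step 0. For $\varepsilon\in(0,1]$, a point with $\chi_k\le\varepsilon$ is reached within $K\varepsilon^{-\nu}$ iterations.*

*Proof.* Now $D_k\le0$. By (12) and Lemma 5, a rejection implies $r_k>b\ell_k$. Lemma 2(b) and Case 1 of Lemma 7 then give $r_k\ge\beta\ell_k$ for all $k$, for some $\beta\ge1/K$.

The difference $F_{k+1}-F_k$ equals $\psi_{k+1}-F_k$ times a factor in $[1-\eta,1]$. So (19) remains true, and $\sum_{k\in\mathcal I}\mathrm{Pred}_k\le K$. Convergence follows as in Theorem 8. By (16), at most $K\varepsilon^{-\nu}$ steps are accepted before $\chi_k\le\varepsilon$. The rejections are counted as in Theorem 9. □

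## 4. Test Problems

All runs in this section are analyzed exactly, and all use $\eta_k\equiv\eta>0$. Then, for $k\ge1$,

$$\theta_k\ge\eta/2,\qquad \theta_k\cdots\theta_{k+i}=\eta^{i+1}\frac{Q_{k-1}}{Q_{k+i}}\ge(1-\eta)\eta^{i+1}.\tag{23}$$

The matrices $B_k$ are multiples of $I$, so the value of $\xi$ is immaterial. We write $x=(z,y)$ and first consider

$$\min\ \varphi(z)+\tfrac12y^2\quad\text{s.t.}\quad\omega(z-z^*)=0,\tag{24}$$

with $\varphi$ convex, $\omega>0$ and $B_k\equiv I$. On the line $y=0$ we have $Zg=0$, so the BFGS rule of [5] also keeps $B_k=I$ there.

If $y=0$ and $E=z-z^*>\Delta$, then $d=(-\Delta,0)$. Put

$$H=\frac{\varphi'(z)-\varphi'(z-\Delta)}{\Delta}\ge0,\qquad W=\varphi(z-\Delta)-\varphi(z)+\varphi'(z)\Delta\ge0.$$

Since $\lambda=-\varphi'/\omega$, substitution in (7) and (8) gives

$$\begin{gathered}V=\omega^2\Delta(2E-\Delta),\qquad G=\tfrac12\Delta^2+H\Delta(E-\Delta),\\ \mathrm{Ared}=\mathrm{Pred}+\tfrac12\Delta^2-W\le\sigma V.\end{gathered}\tag{25}$$

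**Example 11.** Minimize $y^2/2$ subject to $z/100=0$, starting from $(100,0)$. Here $\lambda\equiv0$. Use the parameters of the experiments in [5]:

$$\Delta_0=0.1,\quad\sigma_{-1}=1,\quad\mu=0.1,\quad\eta=0.75,\quad(\gamma_1,\gamma_2,\gamma_3)=(0.2,0.8,1.2),$$

with $(\tau,\rho)=(1,0)$. Multiply the radius by $1.2$ after acceptance, and by any factor in $[0.2,0.75]$ after rejection.

By (25), $s=10^4\Delta/(2z-\Delta)$. The first step has $\sigma_0=1000/199.9$ and $\mathrm{Ared}_0=0.01=2\,\mathrm{Pred}_0$, so it is accepted. Next, $\sigma_1=1200/199.68$ and $J_1>1$. Rejections decrease $s$, so they cause no further increase. By (11), (23) and induction, for every $k\ge1$,

$$D_k\ge0.24\,(0.75)^k,\qquad\mathrm{Ared}_k\le0.02\,(0.75)^k.$$

Thus every step after the first is rejected, and $\|c_k\|=0.999$ for all $k\ge1$. Assumptions (A1)–(A3) hold. Hence Lemma 6 and Theorems 7, 9 and 11 of [5] do not hold as stated.

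The next theorem shows that a minimum increment does not help at or above the threshold.

**Theorem 12.** *Let $(\tau,\rho)\ne(1,0)$ and $\eta\ge\gamma_1$. There are $\omega,R>0$ with the following property for problem (24) with $\varphi=z^2/4$ and $z^*=0$. Suppose that a run starts in the open set $\{z>R,\ |y|<\Delta_0\}$ and satisfies $\Delta_{k+1}\le\eta\Delta_k$ at each rejection. Then it eventually remains at one infeasible point.*

*Proof.* Write $\sigma=\sigma_{-1}$. For a small $a\in(0,1/(4\gamma_3))$, put $\omega^2=1/((2-a)\sigma)$ and $R=\Delta_0/a$. On $y=0$ we have $H=1/2$ and $W=\Delta^2/4$, so

$$\alpha=\Delta/z,\qquad s=\sigma\frac{2-a}{2-\alpha},\qquad\mathrm{Ared}\ge\mathrm{Pred}.$$

At $k=0$ the tangential step sends $y$ to zero. It lowers $G_0$ by $y_0^2/2$ and raises both reductions by the same amount.

As long as $\alpha_i\le a$, there is no increase, $D_i\le0$, and the step is accepted. During this phase,

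$$\frac1{1-\alpha_i}\le\frac{\alpha_{i+1}}{\alpha_i}\le\frac{\gamma_3}{1-\alpha_i}.$$

So there is a first $k\ge1$ with $\alpha_k>a$, and $\alpha_k\le2\gamma_3a<1/2$. At this iteration $J_k\ge\tilde\rho e_k^2$ and $\sigma_k\le2\tau\sigma+\rho$.

For $i<k$ we have $\Delta_i\le\Delta_k$ and $z_i\le(1+k-i)z_k$. Hence $\sigma V_i\le2\sigma(1+k-i)\alpha_ke_k^2$. Also $y_0^2/2\le\Delta_k^2/2\le\sigma\alpha_ke_k^2$. By (11) and (25),

$$\mathrm{Ared}_{k-1}-D_{k-1}\le\sum_{i<k}\eta^{k-1-i}\mathrm{Ared}_i\le\frac{5\sigma\alpha_ke_k^2}{(1-\eta)^2}.$$

For small $a$, this is at most $\tilde\rho e_k^2/2$.

Let $i\ge0$, and suppose that iterations $k,\dots,k+i-1$ are rejected. Then $s$ has only decreased, so there has been no further penalty increase. By (23) and (25),

$$D_{k+i}\ge\tfrac12(1-\eta)\eta^{i+1}\tilde\rho e_k^2,\qquad\mathrm{Ared}_{k+i}\le4\gamma_3a(2\tau\sigma+\rho)\eta^ie_k^2.$$

For $a$ small in terms of the parameters alone, the first bound exceeds the second. Thus $k+i$ is rejected, and induction completes the proof. □

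Without a minimum increment, no positive weight is safe, because the rejections themselves can keep raising the penalty parameter.

**Theorem 13.** *Let $(\tau,\rho)=(1,0)$ and $\eta>0$. There is a problem (24) with a smooth strongly convex objective on which the run from $(\Delta_0,0)$ remains at an infeasible point after its first step. This holds for every choice of radii in (10).*

*Proof.* Put $C=\sigma_{-1}+2\gamma_3\Delta_0+4$. Choose a smooth $\varphi$ such that

* $\varphi''\ge1$ everywhere;
* $\varphi''(z)=C+2z$ on $[-\gamma_3\Delta_0,0]$;
* the mean of $\varphi''$ over $[0,\Delta_0]$ is at most $2$.

Take $\omega=1$ and $z^*=-\Lambda$, with $\Lambda$ large. By (25),

$$s=H+\frac{(1-H)\Delta}{2E-\Delta}\le H.$$

Thus $\sigma_0\le\sigma_{-1}+2$. We have $\mathrm{Pred}_0\ge\sigma_{-1}\Lambda\Delta_0$, while $\mathrm{Ared}_0-\mathrm{Pred}_0$ is independent of $\Lambda$. So the first step is accepted, $x_1=(0,0)$, and $\mathrm{Ared}_0=O(\Lambda)$.

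At $x_1$ we have $H=C-\Delta$ for $0<\Delta\le\gamma_3\Delta_0$. For large $\Lambda$, it follows that

$$\sigma_0+1\le s(\Delta)\le C,\qquad s'(\Delta)\le-\tfrac12$$

on this interval. While the run stays at $x_1$, we therefore have $\sigma_k=s(\Delta_k)$ and $\mathrm{Ared}_k\le2C\Lambda\Delta_k$. Since $D_1\ge\frac\eta2(\Lambda^2-O(\Lambda))$, iteration 1 is rejected.

If iteration $k\ge1$ is rejected at $x_1$ and $D_k\ge0$, then

$$D_{k+1}\ge\frac\eta2J_{k+1}\ge\frac\eta4(\Delta_k-\Delta_{k+1})\Lambda^2\ge\frac\eta4(1-\gamma_2)\Lambda^2\Delta_{k+1}.$$

For $\Lambda>8C/(\eta(1-\gamma_2))$ this exceeds $\mathrm{Ared}_{k+1}$, so $k+1$ is also rejected. □

Combining these results gives the exact condition for convergence.

**Theorem 14.** *Fix the parameters of Algorithm 1. The following are equivalent.*

*(i) Every run satisfying (A1)–(A3), on every problem (1), stops at a stationary point or has $\chi_k\to0$.*

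*(ii) Either $\eta=0$, or $\eta<\gamma_1$ and $(\tau,\rho)\ne(1,0)$.*

*Proof.* If $\eta=0$, then $F_k=\psi_k$ and Theorem 10 applies. The other case of (ii) is Theorem 8. If (ii) fails, use Theorem 13 when $(\tau,\rho)=(1,0)$. Otherwise use Theorem 12 with $\Delta_{k+1}=\gamma_1\Delta_k$ at rejections. These runs satisfy (A1)–(A3). □

It remains to show that the term $\kappa^N$ in (22) is needed.

**Theorem 15.** *Let $0<\eta<\gamma_1$. Multiply the radius by $\gamma_1$ after rejection and by $\gamma_3$ after acceptance. For $N\ge1$, define $\pi_0=\sigma_{-1}$, $\pi_j=\tau(\pi_{j-1}+1)+\rho$ and $P=\pi_N$. Consider*

$$\min\ \tfrac a2(y-z)^2\quad\text{s.t.}\quad z=0,\qquad a=\frac{2P}{1-\gamma_1}.\tag{26}$$

*There are a starting point and matrices $B_k=b_kI$, $0<b_k\le1$, for which the run has an initial segment of length*

$$T\ge\frac{\kappa^N-1}{(\kappa-1)\log_2(1/\gamma_1)}$$

*with exactly $N$ penalty increases and with $\|c_k\|\ge1$ throughout. On this segment (A1)–(A3) hold with $L=O(P)$.*

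*Proof.* Write $\gamma=\gamma_1$. Let $X=CP$, where $C\ge2$ depends only on the parameters and is so large that

$$\vartheta=\frac{24\gamma_3P\Delta_0}{(1-\eta)\eta X}<1,\qquad\gamma_3\vartheta^{\kappa-1}\le\tfrac12.$$

In particular, $X>24\gamma_3P\Delta_0$. Start at $(X,X+\zeta/a)$, where $\zeta\in(0,1]$ is fixed at the end.

Consider a point with $a(y-z)=\zeta$ and $X/2\le z\le X$. Let $\Delta\le X/4$, $\sigma\le P$ and $B=(\zeta/R)I$ with $R>0$. Then $d=(-\Delta,-w)$, where $w=\min\{\Delta,R\}$. Since $\lambda=a(y-z)$, we obtain $V=\Delta(2z-\Delta)$ and

$$\begin{aligned}G&=-\zeta w+\frac{\zeta}{2R}(\Delta^2+w^2)+a(\Delta-w)(z-\Delta),\\ \mathrm{Ared}&=\sigma V+\zeta w-\tfrac a2(\Delta-w)^2-a(\Delta-w)(z-\Delta).\end{aligned}$$

Three facts follow.

(a) $\mathrm{Ared}\le3PX\Delta$.

(b) If $\Delta\le R$, then $G\le0$, the step preserves $y-z$, and $\mathrm{Ared}\ge\mathrm{Pred}\ge\sigma_{-1}X\Delta/2$.

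(c) The value $s$ is continuous in $R\in[\gamma\Delta,\Delta]$. It is zero at $R=\Delta$, and it is at least $a(1-\gamma)/2=P$ at $R=\gamma\Delta$.

At iteration 0 take $R=\Delta_0$. By (b), the step is accepted without a penalty increase. Denote the radii of the successive accepted steps by $U_0\Delta_0,U_1\Delta_0,\dots$, so that $U_0=1$.

We construct visits $j=1,\dots,N$ inductively. Visit $j$ will end with a step of type (b), with penalty parameter $\pi_j$, with a nonnegative deficit, and with $U_j\le\frac12U_{j-1}^\kappa$. Since $\sum U_j\le2$, the conditions on $z$ and $\Delta$ above remain valid.

Let visit $j$ begin at $k$, so that $\Delta_k=\gamma_3U_{j-1}\Delta_0$. By (c), choose $R\in[\gamma\Delta_k,\Delta_k]$ with $s_k=\pi_{j-1}+1$. Then $\sigma_k=\pi_j$ and $X^2/4\le J_k\le PX^2$. By (a) and (12),

$$X^2/8\le D_{k-1}-\mathrm{Ared}_{k-1}+J_k\le PX^2.$$

After one rejection the radius is at most $R$, so by (b) the visit has no further increase. Throughout the visit, (11) and (23) give

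$$(1-\eta)\eta^{i+1}X^2/8\le D_{k+i}\le\eta^iPX^2.\tag{27}$$

By the upper bound and (b), the visit ends no later than the first $i\ge1$ with

$$\eta^iPX^2\le(1-\mu)\sigma_{-1}X\gamma^i\Delta_k/2.\tag{28}$$

Such an $i$ exists because $\eta<\gamma$.

Let $k+i_j$ be the accepted iteration. There $D\le\mathrm{Ared}$, so (a) and the lower bound in (27) give $(\eta/\gamma)^{i_j}\le\vartheta U_{j-1}<1$. Thus $i_j\ge1$, and the accepted step is of type (b). Since $\gamma=(\eta/\gamma)^{\kappa-1}$,

$$U_j=\gamma_3\gamma^{i_j}U_{j-1}\le\gamma_3\vartheta^{\kappa-1}U_{j-1}^\kappa\le\tfrac12U_{j-1}^\kappa.$$

This completes the induction. It follows that

$$\gamma^{i_1+\dots+i_N}\le U_N\le2^{-(\kappa^N-1)/(\kappa-1)},$$

which gives the bound on $T$. Moreover, $\|c_k\|\ge X/2\ge1$.

Condition (28) does not involve $\zeta$ explicitly. By induction on $j$, the numbers $U_1,\dots,U_N$ have a positive lower bound independent of $\zeta\in(0,1]$. The same is then true of all the chosen values of $R$. Taking $\zeta$ below that bound gives $b_k=\zeta/R\le1$. Finally, $a$ and $X$ are $O(P)$, and $|y-z|\le1+\gamma_3\Delta_0$ at all iterates and trial points. Hence $L=O(P)$. □

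For $\tau=1$ we have $P=O(N)$. When $\gamma_0>1$, Theorem 9 bounds this segment by a polynomial in $N$ times $\kappa^N$. So the base $\kappa$ is exact, and the worst-case cost is exponential in $L$. For example, $\eta=\gamma_1^2$ gives $\kappa=2$. For $\tau>1$ we have $P=O(\tau^N)$, and $T$ is at least a constant times $P^{\ln\kappa/\ln\tau}$. This exponent tends to infinity as $\eta$ approaches $\gamma_1$.

## 5. Conclusion

Under (A1)–(A3), an average of penalty function values with $\eta>0$ is guaranteed to recover from penalty increases exactly when the update has a minimum increment and $\eta<\gamma_1$. Even then, recovery from $N$ increases can take a number of iterations of order $\kappa^N$. The averaging weight therefore cannot be chosen independently of the radius rule, unless the average is modified, for instance by the reset in Theorem 10. We have not determined whether the exponent $\nu=4$ for $\xi=0$ is sharp, or whether the lower bound of Theorem 15 can be attained with BFGS matrices.
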